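# Degrees of Freedom of Wiener Phase Noise Channels with Adaptive Linear Sampling: A Two-Thirds Law for Band-Limited Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuous-time Wiener phase noise channel is considered with a fixed linewidth, average input power $P$, and a receiver that takes $L$ linear measurements per unit time. The measurement kernels are arbitrary, and each may depend on the outcomes of the earlier ones. For inputs of unit bandwidth, the capacity pre-log is shown to be exactly $2/3$ for every fixed $L\ge2$, and $\min\{1,2/3+\alpha\}$ when $L\ge 2$ grows as $P^\alpha$. The pre-log is also determined for OFDM with $n$ subcarriers, no cyclic prefix and $L\ge2n$ samples per symbol. In both cases, non-adaptive sampling through narrow apertures attains the optimal pre-log.

## I. Introduction

A signal of unit bandwidth in additive white Gaussian noise can be filtered and sampled once per unit time without loss of information. Wiener phase noise breaks this rule: it spreads the signal over all frequencies, and the receive filter turns part of it into amplitude noise.

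Barletta and Rini [1] found the generalized degrees of freedom (GDoF) of one model of this channel when the oversampling factor grows as $P^\alpha$. They asked whether the limitation they found belongs to the model or to the physical channel. Their model uses rectangular pulses and an integrate-and-dump receiver, and it neglects the amplitude noise caused by filtering.

This paper removes all three assumptions. The channel is the exact waveform channel, the input is any waveform of unit bandwidth, and the receiver is any linear sampler, including one that steers its filters and its oscillator from earlier samples. For a fixed linewidth and $L\ge2$ samples per unit time, with $L$ of order $P^\alpha$, the pre-log is

$$\min\{1,\ 2/3+\alpha\}.$$

Thus every linear receiver of finite rate loses at least one third of the degrees of freedom, and the exponent $\alpha=1/3$ is necessary and sufficient to recover them.

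*State of the Art.* Earlier work falls into three groups.

For the *simplified model with oversampling*, the pre-log $3/4$ is achieved in [3], and outer bounds are given in [5] and [1]. A linewidth that scales with $P$ is treated in [2]. These outer bounds fix both the pulse and the receive filter.

For the *waveform channel*, inner bounds with rectangular pulses and integrate-and-dump receivers are derived in [4], [6]. They build on the double-filtering receiver of [8]. How many statistics the receiver needs is raised as a question in [7], [3], [2].

Among *related channels*, the intensity of a band-limited or time-limited signal is known to carry almost all of its information [9]–[11]. Capacity is optimized over general samplers for time-invariant Gaussian channels in [12]. Oversampling raises the pre-log of noncoherent block-fading channels [13].

*Contribution.*

- **Sec. IV – Outer bound.** We bound the information delivered by every adaptive linear sampler. Phase noise contains a strong Gaussian component in quadrature with the signal. A kernel can avoid this component only by following the phase, and a limited number of samples does not reveal enough about the phase to do so.
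- **Sec. V – Inner bound.** Intensity samples of aperture $P^{-1/3}$ attain the pre-log of the outer bound. For OFDM, one further sample per symbol recovers the common phase.
- **Sec. VI – Degrees of freedom.** We obtain the GDoF of band-limited and OFDM inputs for all $\alpha\ge0$, provided that there are at least two samples per complex input dimension.

*Paper Organization.* Sec. II defines the model and Sec. III collects known results and tools. Secs. IV and V contain the bounds, Sec. VI combines them, and Sec. VII concludes.

## II. System Model

The channel is

$$Y(t)=X(t)e^{j\Theta(t)}+W(t),\qquad 0\le t\le T. \tag{1}$$

The phase $\Theta$ is a Wiener process with uniform initial value and increments of variance $\sigma^2$ per unit time, where $\sigma>0$ is fixed. Write $\langle g,y\rangle=\operatorname{Re}\int\bar g y\,dt$. The noise $W$ is complex white Gaussian noise with $\langle g,W\rangle\sim\mathcal N(0,\|g\|^2)$. The processes $X,\Theta,W$ are independent, and $\mathsf E\|X\|^2\le PT$.

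A *linear sampler of rate* $L\ge1$ produces

$$Z_k=\int_0^T\bar g_k Y\,dt,\qquad k=1,\dots,m,\quad m\le LT,$$

where $g_k\in L^2[0,T]$ is a measurable function of $Z_1,\dots,Z_{k-1}$. There is no constraint on the support, bandwidth or causality of the kernels. By Gram–Schmidt they may be taken orthonormal. Then

$$Z_k=\int_0^T\bar g_kXe^{j\Theta}dt+N_k, \tag{2}$$

with $N_k$ i.i.d. $\mathcal{CN}(0,2)$ and independent of $(X,\Theta)$. We take (2) as the definition of $Z=(Z_1,\dots,Z_m)$.

In the outer bound we may assume that all possible kernels lie in one finite-dimensional space, so that $Z$ is an ordinary function of $Y$. Indeed, if the kernels are projected onto the first elements of a basis and orthonormalized again, the densities in (2) converge pointwise, and mutual information is lower semicontinuous.

Bessel's inequality gives $\mathsf E|Z|^2\le PT+2m$, and hence

$$I(X,\Theta;Z)\le m\log\Big(1+\frac{PT}{2m}\Big)\le LT\log(1+P). \tag{3}$$

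Two input classes are considered.

- *Band-limited inputs:* $X\in L^2(\mathbb R)$ has its spectrum in $[0,1]$, and the energy constraint applies on the whole line.
- *OFDM inputs with $n$ subcarriers:* on each symbol interval $[b,b+1)$, $X(t)=p_b(e^{j2\pi t})$ for a polynomial $p_b$ of degree less than $n$. For $n=1$ these are the rectangular pulses of [1].

For either class, define

$$\mathcal C(P,L)=\limsup_{T\to\infty}\frac1T\sup I(X;Z),\qquad D(\alpha)=\lim_{P\to\infty}\frac{\mathcal C(P,\lfloor L_0P^\alpha\rfloor)}{\log P}.$$

The supremum is over input distributions and samplers, and $L_0$ is a fixed positive integer. The subscripts $\mathrm{BL}$ and $n$ indicate the input class. We also put

$$d(\alpha)=\min\{1/2,\ 1/3+\alpha/2\}.$$

Logarithms are natural. The letters $C,c$ denote positive constants that may depend on $\sigma,\alpha,L_0$ and on a parameter $\varepsilon\in(0,1/10)$. They never depend on $P$, $T$, the input or the sampler. All statements are for $P$ above a threshold of the same kind.

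## III. Known Results

The closest results concern rectangular pulses and the integrate-and-dump receiver.

**Theorem 1 (Simplified model [1], [3], [5]).** *If the amplitude noise caused by filtering is neglected, the GDoF equal $\min\{(1+\alpha)/2,\ 3/4\}$.*

**Theorem 2 (Waveform channel [4], [6]).** *For the channel (1) and $0<\alpha<1$, the pre-log $\min\{2\alpha,\ (1+\alpha)/2,\ 3/4\}$ is achievable.*

Our proofs do not use these theorems. They use the following standard facts.

- *Donsker–Varadhan inequality.* For probability laws $\mathbb P,\mathbb Q$,
$$\mathsf E_{\mathbb P}F\le \mathsf{KL}(\mathbb P\|\mathbb Q)+\log\mathsf E_{\mathbb Q}e^F. \tag{4}$$
- *Polynomial inequalities* [17]. Let $p$ have degree less than $n$, and let $\|p\|_\infty$ be its maximum modulus on the unit circle. Then $|p'|\le n\|p\|_\infty$ on the closed unit disk (Bernstein). The geometric mean $\beta$ of $|p|$ on the circle satisfies $2^{-n}\|p\|_\infty\le\beta\le\|p\|_\infty$ (Mahler).
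- *Šidák's inequality* [16]. For centered jointly Gaussian $G_i$, $\Pr(|G_i|\le t\text{ for all }i)\ge\prod_i\Pr(|G_i|\le t)$.

## IV. Outer Bound

One bound covers both input classes. Below, $\|p\|_2$ is the Euclidean norm of the coefficients of $p$.

**Theorem 3 (Outer bound for adaptive linear samplers).** *Let $n\le P^\varepsilon$, $1\le T_0\le T_1\le P^\varepsilon$ and $T=MT_0$. Suppose that $\mathsf E\|X\|^2\le PT$ and that, on each block $[bT_0,(b+1)T_0)$, $0\le b<M$,*

$$X(t)=p_b(e^{j2\pi t/T_1})+r_0(t).$$

*Here the $p_b$ are polynomials of degree less than $n$ determined by $X$, with $\sum_b\mathsf E\|p_b\|_2^2\le2PM$ and $\mathsf E\|r_0\|^2\le T$. Then every linear sampler of rate at most $L_0P^\alpha$ satisfies*

$$\frac1M I(X;Z)\le\Big[(2n-1)\big(d(\alpha)+6\varepsilon\big)+\frac14+\varepsilon\Big]\log P+C(n+T_0).$$

The proof gives the receiver a quantized description of $X$, whose entropy is the leading term. Lem. 1–3 show that the samples add little to this description. Lem. 4 constructs it.

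### A. Cells and Nodes

Lem. 1–3 use the following setting. Fix a waveform $x_0$ and a finite family $\mathcal S$ of disjoint intervals of length at most one, called *cells*. Assume that $|x_0|\le a_S\le P$ on each cell $S$. The phase $\Theta$ may be any process with independent increments that is a Wiener process of parameter $\sigma^2$ on each cell.

Divide every cell with $|S|\ge a_S^{-2/3}$ into equal steps of length $\delta\in[\frac12a_S^{-2/3},a_S^{-2/3}]$. The interior division points of all these cells are the *nodes* $t_1<\dots<t_K$. If $\delta_i$ is the step at node $i$, then $1/P\le\delta_i\le1$ and $K\le PT$.

Let $J_i=[t_i-\delta_i,t_i+\delta_i]$, and let $\Lambda_i$ be the triangular function of height one on $J_i$. Put

$$\theta_i=\Theta(t_i-\delta_i),\qquad e_i=j\sqrt{\delta_i}\,e^{j\theta_i}x_0\Lambda_i,\qquad \kappa=P^{-\varepsilon}.$$

Let $U_0,\dots,U_K$ be fair bits, independent of each other and of everything else. Node $i$ is *active* if $A_i=U_i(1-U_{i-1})$ equals one. Consecutive nodes are never both active, so the active intervals $J_i$ have disjoint interiors.

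Finally, write $W=W_1+W_2$ with independent white noises of half intensity, and put $Y_0=x_0e^{j\Theta}+W_1$.

### B. A Gaussian Component of the Phase Noise

**Lemma 1.** *Let $\mathsf p_0$ be the law of $Y_0$ on $J_i$, given the values of $\Theta$ at the two ends of $J_i$. Let $\mathsf n$ be the law of $\kappa Ge_i$, with $G\sim\mathcal N(0,1)$. There is a probability law $\mathsf q$, depending on the two end values, such that*

$$\mathsf E\,\mathsf{KL}(\mathsf p_0\,\|\,\mathsf q*\mathsf n)\le C/P.$$

*Proof.* Drop the index $i$ and fix an integer $k\ge2/\varepsilon$. Let $\mathsf p_s$ be the conditional law of $Y_0+se$.

*Smoothness in $s$.* Put $u=\sqrt\delta\Lambda$, which vanishes at the ends of $J$. By the Cameron–Martin formula, the law of $(\Theta+su,Y_0+se)$ has density

$$R_s=\exp\big(s\chi-s^2/\sigma^2+2\langle y_s,W_1\rangle-\|y_s\|^2\big)$$

with respect to the law of $(\Theta,Y_0)$. Here

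$$\chi=\sigma^{-2}\!\int u'\,d\Theta\sim\mathcal N(0,2/\sigma^2),\qquad y_s=x_0e^{j\Theta}(e^{-jsu}-1)+se .$$

We have $y_0=0$ and $\partial_sy_s=jux_0(e^{j\theta}-e^{j(\Theta-su)})$. Since $|x_0|^2\delta^3\le1$ on $J$,

$$\|\partial_sy_s\|\le\sqrt2(\xi+|s|),\qquad \|\partial_s^ly_s\|\le\sqrt2\quad(l\ge2),$$

where $\xi=\delta^{-1/2}\sup_J|\Theta-\theta|$. The law of $\xi$ depends only on $\sigma$ and has Gaussian tails. Hence, for $|s|\le c$, the variables $R_s$, $1/R_s$ and $\partial_s^lR_s$ with $l\le k$ have $L^k$ norms at most $C$.

The density $\ell_s=d\mathsf p_s/d\mathsf p_0$ is a conditional expectation of $R_s$, so it obeys the same bounds by Jensen's inequality. The laws $\mathsf p_s$ are translates of each other. Therefore $s\mapsto\mathsf p_s$ is $k$ times differentiable in total variation on all of $\mathbb R$. The norm of its $k$-th derivative is constant in $s$ and has mean at most $C$.

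*Deconvolution.* The map $h\mapsto\mathsf E h(\cdot+G)$ is a bijection on polynomials of degree less than $k$. So there are real weights $\pi_0,\dots,\pi_{k-1}$, depending only on $k$, such that $\sum_l\pi_l\mathsf Eh(l+G)=h(0)$ for all these polynomials. In particular $\sum_l\pi_l=1$.

Put $v=\sum_l\pi_l\ell_{l\kappa}$. Then $(v\mathsf p_0)*\mathsf n=\sum_l\pi_l\mathsf E_G\,\mathsf p_{\kappa(l+G)}$, and Taylor's theorem gives

$$\mathsf E\|(v\mathsf p_0)*\mathsf n-\mathsf p_0\|_{\rm TV}\le C\kappa^k,\qquad \mathsf E|v-1|^k\le C\kappa^k.$$

To make the density positive, let $v_+=\max\{v,1/2\}$, $\nu=\int v_+d\mathsf p_0\ge1$ and $\mathsf q=v_+\mathsf p_0/\nu$. Since $v_+-v\le2^k|v-1|^k$, the law $\tilde{\mathsf p}=\mathsf q*\mathsf n$ satisfies $\mathsf E\|\tilde{\mathsf p}-\mathsf p_0\|_{\rm TV}\le C\kappa^k$.

*Divergence.* From $\mathsf q\ge\mathsf p_0/(2\nu)$ and Jensen's inequality,

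$$\frac{d\mathsf p_0}{d\tilde{\mathsf p}}\le4\nu\,\mathsf E_G\big[1/\ell_{\kappa G}\,\big|\,|G|\le1\big].$$

Both random factors have bounded fourth moments, so $\mathsf E\int(d\mathsf p_0/d\tilde{\mathsf p})^2d\mathsf p_0\le C$. Using $\log x\le x-1$, Cauchy–Schwarz and $(\mathsf p_0-\tilde{\mathsf p})_+\le\mathsf p_0$, we obtain

$$\mathsf E\,\mathsf{KL}(\mathsf p_0\|\tilde{\mathsf p})\le\mathsf E\!\int\frac{d\mathsf p_0}{d\tilde{\mathsf p}}\,d(\mathsf p_0-\tilde{\mathsf p})_+\le C\kappa^{k/2}\le C/P.\qquad\blacksquare$$

### C. The Cost of Following the Phase

For $w\in\mathbb C^K$ define

$$F(w)=\sum_{i=1}^K\Big[2|w_i|-|w_i|^2-\frac{A_i}{\delta_i}\big(\operatorname{Im}(w_ie^{j\theta_i})\big)^2\Big].$$

The three terms will represent the signal, the additive noise and the Gaussian component of Lem. 1, as seen by one kernel. The next lemma bounds $F$ by the information available about the phase. Using (4) to control a data-dependent choice follows [15].

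**Lemma 2.** *Let $(Z,\Theta)$ be independent of the bits $U_i$. Let $\mathcal W\subset\mathbb C^K$ be a real subspace of dimension at most $2m$, determined by $Z$. Then*

$$\mathsf E\sup_{w\in\mathcal W}F(w)\le CT+C\log P\,\big(|\mathcal S|+I(\Theta;Z)+m\log P\big).$$

*Proof.* We first show that, for a suitable $\lambda=c/\log P$,

$$\mathsf Ee^{\lambda F(w)}\le e^{|\mathcal S|}\qquad\text{for every fixed }w. \tag{5}$$

Replacing an entry with $|w_i|>2$ by zero does not decrease $F$, so assume $|w_i|\le2$. Let $B=C_1\log P\ge4$. Scan each cell from left to right and split its nodes into consecutive groups with $\sum|w_i|\in[B,B+2]$. This leaves one remainder per cell, with sum less than $B$.

Consider a group $i,\dots,i+h$ with step $\delta$. Note that $h\le1/\delta\le P$. Condition on $\Theta$ up to time $t_i-\delta$ and on $U_0,\dots,U_{i-1}$. This fixes all earlier terms of $F$. For $l\ge1$, the variable $A_{i+l}$ is still Bernoulli$(1/4)$ and independent of $\Theta$, and $\theta_{i+l}$ is Gaussian with variance $\sigma^2l\delta\le\sigma^2$. Put

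$$\Pi=\delta^{-1}\sum_{l=1}^hA_{i+l}|w_{i+l}|^2\sin^2(\theta_{i+l}+\arg w_{i+l}).$$

If $\phi\sim\mathcal N(\phi_0,v)$ with $v\le\sigma^2$, then

$$\mathsf E\sin^2\phi=e^{-2v}\sin^2\phi_0+\tfrac12(1-e^{-2v})\ge c(\sin^2\phi_0+v),$$

while $(\mathsf E\sin^4\phi)^{1/2}\le C(\sin^2\phi_0+v)$. Minkowski's inequality therefore gives $\mathsf E\Pi^2\le C(\mathsf E\Pi)^2$. By Cauchy–Schwarz,

$$\mathsf E\Pi\ge c\sum_{l=1}^hl\,|w_{i+l}|^2\ge\frac{c(B-2)^2}{1+\log P}.$$

The Paley–Zygmund inequality gives $\Pr(\Pi\ge\frac12\mathsf E\Pi)\ge c_2$, where $c_2$ depends only on $\sigma$.

Choose $c_3\in(0,1/2]$ with $e^{4c_3}(1-c_2/2)\le1$, and set $\lambda=c_3/B$. Then choose $C_1$ so large that $\lambda\mathsf E\Pi\ge2$. The conditional mean of the group's factor in $e^{\lambda F}$ is at most

$$e^{2\lambda(B+2)}\,\mathsf Ee^{-\lambda\Pi}\le e^{4c_3}(1-c_2/2)\le1.$$

Each remainder contributes a factor of at most $e^{2\lambda B}\le e$. Integrating out the groups from last to first proves (5).

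Now $F(0)=0$, and $F(w)\ge0$ forces $|w|\le2\sqrt K$. On this ball, $F$ is Lipschitz with constant $CP\sqrt K$. The intersection of the ball with $\mathcal W$ has a net of radius $\sqrt K/P^2$, determined by $Z$, with at most $(5P^2)^{2m}$ points. Its best point $\hat w$ satisfies $\sup_{\mathcal W}F\le F(\hat w)+CT$ and

$$I(\hat w;\Theta,A)\le I(Z;\Theta)+2m\log(5P^2).$$

Apply (4) to the joint law of $\hat w$ and $(\Theta,A)$ and to the product of its marginals. By (5), $\lambda\mathsf EF(\hat w)\le I(\hat w;\Theta,A)+|\mathcal S|$. $\blacksquare$

### D. Inputs Close to a Known Waveform

**Lemma 3.** *Let $X=x_0(1+f)+r$, where the random pair $(f,r)$ is independent of $(\Theta,W)$. Suppose that $f$ vanishes outside the cells and that, on each cell $S$,*

$$|f|\le\rho_S,\qquad|f'|\le\rho_S/|S|,\qquad\rho_S^2a_S^{4/3}\le\gamma.$$

*Then every linear sampler with $m$ samples satisfies*

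$$I(X;Z)\le C\big(T+\mathsf E\|r\|^2\big)+C\gamma P^{3\varepsilon}\big(T+|\mathcal S|+m+I(\Theta;Z)\big).$$

*Proof.* Let $\mathcal F$ consist of $A$ and the values of $\Theta$ outside the interiors of the active intervals.

*Step 1: the input acts as a shift.* Put $\theta_i^*=\theta_i$ if node $i$ is active, and $\theta_i^*=\Theta(t_i)$ otherwise. These values are determined by $\mathcal F$. Define

$$\mu=x_0\sum_if(t_i)e^{j\theta_i^*}\Lambda_i,\qquad\tilde r=(X-x_0)e^{j\Theta}-\mu,\qquad W_2'=W_2+\tilde r,$$

so that $Y=Y_0+\mu+W_2'$.

Consider $fe^{j\Theta}-\sum_if(t_i)e^{j\theta_i^*}\Lambda_i$ on a cell $S$. Within distance $a_S^{-2/3}$ of the ends of $S$, its modulus is at most $2\rho_S$. Elsewhere $\sum_i\Lambda_i=1$, so its mean square is at most $C\rho_S^2(\delta^2/|S|^2+\delta)$. After multiplication by $|x_0|^2$ and integration, each part contributes at most $C\gamma$. Thus

$$\mathsf E\|\tilde r\|^2\le2\,\mathsf E\|r\|^2+C\gamma|\mathcal S|. \tag{6}$$

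*Step 2: an auxiliary Gaussian channel.* Fix $(f,r)$ and define a law $\tilde{\mathbb P}$ as follows. The variable $\mathcal F$ has its true law. Given $\mathcal F$, a waveform $Y_1$ is drawn independently on each active interval from the law $\mathsf q$ of Lem. 1, and elsewhere from the law of $Y_0$. The $G_i$ are i.i.d. standard normal and $W_2'$ is white noise of half intensity, all independent of the rest. The output is

$$Y=Y_1+\mu+\kappa\sum_iA_iG_ie_i+W_2'. \tag{7}$$

Let $\mathbb Q$ be the same construction with $\mu$ omitted from (7). It does not depend on $(f,r)$.

Extend the true law $\mathbb P$ to these variables by drawing $(Y_1,G)$ from its $\tilde{\mathbb P}$-conditional law given $\mathcal F$ and $Y_1+\kappa\sum_iA_iG_ie_i=Y_0$. Then (7) also holds under $\mathbb P$.

Given $\mathcal F$, the pieces of $Y_0$ on the active intervals and on their complement are independent. The chain rule, Lem. 1 and convexity of divergence give, for the variables $(\mathcal F,Y_1,G,W_2')$,

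$$\mathsf{KL}(\mathbb P\|\tilde{\mathbb P})\le\mathcal E:=CK/P+\mathsf E\big[\|\tilde r\|^2\,\big|\,f,r\big]. \tag{8}$$

*Step 3: adaptive sampling of the auxiliary channel.* We compute the likelihood ratio sequentially, as is usual in adaptive sensing [14]. Under $\tilde{\mathbb P}$ and given $(\mathcal F,Y_1)$, the waveform $Y-Y_1$ is Gaussian with mean $\mu$ and covariance form

$$\mathsf V(g)=\tfrac12\|g\|^2+\kappa^2\sum_iA_i\langle g,e_i\rangle^2 .$$

Orthonormalize the $2m$ real kernels $g_1,jg_1,g_2,jg_2,\dots$ with respect to $\mathsf V$, and call the results $\hat g_k$. Put

$$b_k=\langle\hat g_k,\mu\rangle,\qquad\eta_k=\langle\hat g_k,Y-Y_1-\mu\rangle.$$

Each $\hat g_k$ is determined by $\mathcal F$ and the earlier samples. Hence, given $(\mathcal F,Y_1)$ and the earlier samples, $\eta_k$ is standard normal under $\tilde{\mathbb P}$, and $\eta_k+b_k$ is standard normal under $\mathbb Q$. For the variables $(\mathcal F,Y_1,Z)$, it follows that

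$$\log\frac{d\tilde{\mathbb P}}{d\mathbb Q}=\sum_k\big(b_k\eta_k-\tfrac12b_k^2\big)+|b|^2.$$

The exponential of the sum has mean one under $\tilde{\mathbb P}$. By (4) and (8), the sum has mean at most $\mathcal E$ under $\mathbb P$. Therefore $\mathsf{KL}(\mathbb P\|\mathbb Q)\le2\mathcal E+\mathsf E_{\mathbb P}|b|^2$ for these variables. Averaging over $(f,r)$ gives

$$I(X;Z)\le2\,\mathsf E\mathcal E+\mathsf E|b|^2. \tag{9}$$

*Step 4: the size of $b$.* Let $\mathcal G$ be the complex span of the kernels actually used. It is determined by $Z$, and

$$|b|^2=\sup_{g\in\mathcal G}\big[2\langle g,\mu\rangle-\mathsf V(g)\big].$$

Put $w_i=\delta_i\int\bar gx_0\Lambda_i\,dt$. Since $a_S^2\delta^3\le1$ and $\rho_S/\delta\le2\sqrt\gamma$,

$$\sum_i|w_i|^2\le2\|g\|^2,\qquad\langle g,\mu\rangle\le2\sqrt\gamma\sum_i|w_i|,\qquad\langle g,e_i\rangle^2=\frac{(\operatorname{Im}(w_ie^{j\theta_i}))^2}{\delta_i}.$$

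Let $\mathcal W$ be the image of $\mathcal G$ under $g\mapsto w$. Using $\kappa\le1/2$ and rescaling $w$ by $2\sqrt\gamma/\kappa^2$, we get $|b|^2\le4\gamma\kappa^{-2}\sup_{\mathcal W}F$. The claim follows from (6), (9) and Lem. 2. $\blacksquare$

### E. Describing a Polynomial

Lem. 3 tolerates a larger relative error where the signal is weak. The following quantizer uses this to handle the zeros of the input.

**Lemma 4.** *Let $a\ge2$ and $0<\Delta\le1/n$. Every polynomial $p$ of degree less than $n$ with $1<\|p\|_\infty\le a$ can be written as $e^{j\Phi}\tilde p$ and given one of at most $C^n(n+\log a)\Delta^{-(2n-1)}$ labels. Each label specifies a polynomial $p^\circ$ and points $\zeta_1,\dots,\zeta_{n-1}$ of the closed unit disk. With*

$$\omega(z)=\min\{1,|z-\zeta_1|,\dots,|z-\zeta_{n-1}|\},\qquad\omega_0=(n\Delta)^{3/2},$$

*the following hold for $|z|=1$:*

1. *$|p^\circ|\le na\omega$ and $|\tilde p-p^\circ|\le3n^2a\Delta$.*
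2. *Where $\omega\ge\omega_0$, the function $f=\tilde p/p^\circ-1$ satisfies $|f|\le2n\Delta\omega^{-2/3}$ and $|df/dz|\le3n\Delta\omega^{-5/3}$.*

*Proof.* Factor $p=e^{j\Phi}\beta\prod_{i=1}^{n-1}h_i$, where $\beta>0$ and each $h_i$ is either $z-\zeta_i'$ or $1-\bar\zeta_i'z$, with $|\zeta_i'|\le1$. On the circle, $|h_i|=|z-\zeta_i'|$ in both cases. Mahler's inequality gives $2^{-n}\le\beta\le a$.

Partition the disk so that any two points in the same piece satisfy

$$|\zeta-\zeta'|\le\Delta\max\{1-|\zeta|,\Delta^{3/2}\}^{1/3}. \tag{10}$$

An annulus $2^{-k-1}<1-|\zeta|\le2^{-k}$ with $2^{-k}\ge\Delta^{3/2}$ needs $C\Delta^{-2}2^{-k/3}$ pieces. The remaining rim needs $C\Delta^{-3/2}$. So $C\Delta^{-2}$ pieces suffice.

The label records the type of each factor, the piece containing each $\zeta_i'$, and $\lfloor\Delta^{-1}\log\beta\rfloor$. This gives the stated count. For each label that occurs, let $p^\circ$ be one of the polynomials $\tilde p$ with that label, and let $\zeta_i$ be its points.

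The polynomial $\beta\prod_i(z-\zeta_i')$ has the same modulus as $\tilde p$ on the circle. Bernstein's inequality therefore gives $|\tilde p(z)|\le na|z-\zeta_i'|$ for every $i$. In the same way, $|p^\circ|\le na\omega$.

Suppose $\omega\ge\omega_0$. Then (10) gives $|\zeta_i-\zeta_i'|\le\Delta|z-\zeta_i|^{1/3}$. The ratio of two corresponding factors is thus within $\Delta\omega^{-2/3}$ of one, and its derivative is at most $\Delta\omega^{-5/3}$ in modulus. The ratio of the two values of $\beta$ lies in $[e^{-\Delta},e^\Delta]$. Since $n\Delta\omega^{-2/3}\le1$, multiplying these ratios proves claim 2. It also gives $|\tilde p-p^\circ|\le2n^2a\Delta$.

Suppose $\omega<\omega_0$. Then $|z-\zeta_i|<\omega_0$ for some $i$, and $|z-\zeta_i'|\le2\omega_0$ by (10). Hence $|\tilde p|+|p^\circ|\le3na\omega_0\le3n^2a\Delta$. $\blacksquare$

### F. Proof of Theorem 3

Put $a=P^{1/2+\varepsilon}$ and $\Delta=P^{-d(\alpha)-6\varepsilon}$. Since $\|p\|_\infty^2\le n\|p\|_2^2$,

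$$\frac1M\sum_b\mathsf E\|p_b\|_\infty^2\le2a^2P^{-\varepsilon}. \tag{11}$$

*The description.* We define a discrete function $Q$ of $X$ and a waveform $x_0$ determined by $Q$. For each block, $Q$ records which of three cases occurs, together with the following data.

- If $\|p_b\|_\infty\le1$, nothing more is recorded. Set $x_0=0$ and $\phi_b=0$.
- If $\|p_b\|_\infty>a$, record the coefficients of $p_b$ rounded to a grid of spacing $1/P$. Let $x_0$ be the rounded polynomial and set $\phi_b=0$.
- Otherwise the block is *regular*. Record the label of Lem. 4 and a quantized phase $\hat\Phi_b$, whose error $\phi_b=\Phi_b-\hat\Phi_b$ is at most $a^{-1/2}$ in modulus. Set $x_0=e^{j\hat\Phi_b}p_b^\circ$.

In the second case a prefix code needs at most $Cn\log(P\|p_b\|_\infty)\le Cn(\log P)\|p_b\|_\infty^2/a^2$ nats. By (11), this is at most $Cn$ per block on average. Hence

$$H(Q)\le M\Big[(2n-1)\log\frac1\Delta+\Big(\frac14+\varepsilon\Big)\log P+Cn\Big]. \tag{12}$$

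*The common phases.* Call the first $1/a$ time units of each block its *ramp*. Let $\psi$ move linearly from $\phi_{b-1}$ to $\phi_b$ on ramp $b$, with $\phi_{-1}=0$, and stay constant on the rest of the block. Put $X'=Xe^{-j\psi}$ and $\Theta'=\Theta+\psi$. This leaves $Y$ unchanged.

Let $V$ consist of $Q$ and all increments of $\Theta'$ within the ramps. By the Cameron–Martin formula,

$$I(X;V|Q)\le\frac1{2\sigma^2}\,\mathsf E\!\int|\psi'|^2dt\le\frac{2M}{\sigma^2}.$$

Given $V$, the process $\Theta'$ is independent of $X$. Its increments are deterministic on the ramps and Wiener elsewhere. Therefore

$$I(X;Z)\le H(Q)+CM+I(X';Z|V). \tag{13}$$

It remains to show that $I(X';Z|V)\le CT$. We apply Lem. 3 to $(X',\Theta')$ for each value of $V$.

*The case $\alpha<1/3$.* In each regular block, remove the ramp and consider the sets of times where $2^{-k-1}<\omega\le2^{-k}$, for $k\ge0$ with $2^{-k-1}\ge\omega_0$. Each such set has at most $Cn$ components and measure at most $CnT_12^{-k}$. Cut it into at most $CnT_1$ cells of length at most $2^{-k}$. There are at most $C\log P$ values of $k$, so $|\mathcal S|\le CP^{3\varepsilon}M$.

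On these cells take $f$ from Lem. 4, with $a_S=na2^{-k}\le P$ and $\rho_S=Cn\Delta2^{2k/3}$. The powers of $2^k$ cancel in $\rho_S^2a_S^{4/3}$, so we may take

$$\gamma=Cn^{10/3}a^{4/3}\Delta^2\le CP^{-\alpha-7\varepsilon}.$$

The residual $r=X'-x_0(1+f)$ has four sources.

- The term $r_0$ has mean energy at most $T$.
- On ramp $b$, the factor $e^{-j\psi}$ differs from $e^{-j\phi_b}$ by at most $2a^{-1/2}$. This gives energy at most $4\|p_b\|_\infty^2/a^2$, which is controlled by (11).
- In a block that is not regular, $p_b-x_0$ has energy at most $T_0$.
- In a regular block, the times outside the cells have measure at most $1/a+CnT_1\omega_0\le CP^{-1/2}$. There, $|\tilde p_b-p_b^\circ|^2\le9n^4a^2\Delta^2\le9P^{1/3}$.

So $\mathsf E\|r\|^2\le CT$. By (3), $m+I(\Theta';Z|V)\le CP^{\alpha+\varepsilon}T$. Lem. 3 now gives

$$I(X';Z|V)\le CT+C\gamma P^{\alpha+6\varepsilon}T\le CT.$$

*The case $\alpha\ge1/3$.* Use no cells, and take $f=0$ and $\gamma=0$. Now $9n^4a^2\Delta^2\le9$, so again $\mathsf E\|r\|^2\le CT$, and Lem. 3 gives the same bound.

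Combining this with (12) and (13) proves the theorem. $\blacksquare$

## V. Inner Bound

A sample of aperture $\delta$ measures the intensity with a relative variance of order $\delta^2+1/(P\delta)$. This is smallest for $\delta=P^{-1/3}$, whatever the sampling rate.

The scheme below combines this aperture with three known ideas: summing squared samples [8], [4], recovering a single-sideband signal with a carrier from its intensity [9], and reading the phase at the symbol boundaries [3]. For OFDM inputs, the constants in this section may depend on $n$.

**Theorem 4 (Inner bound).** *Non-adaptive samplers achieve*

$$\mathcal C_{\rm BL}(P,L)\ge\log\min\{P,LP^{2/3}\}-C$$

*for integers $L\ge2$, and*

$$\mathcal C_n(P,L)\ge\frac{2n-1}2\log\min\{P,LP^{2/3}\}+\frac14\log P-C$$

*for integers $L\ge2n$.*

*Proof.* We treat both cases on an interval $[0,\tau]$.

- For band-limited inputs, let $\tau=n=T$ be an integer and $s(t)=\operatorname{sinc}(t/T-1/2)$, where $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$. Put $m=T\min\{L,\lfloor P^{1/3}\rfloor\}$.
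- For one OFDM symbol, let $\tau=1$, $s=1$ and $m=\min\{L-1,\lfloor P^{1/3}\rfloor\}$.

In both cases $m\ge2n-1$, and $1/2\le s\le1$ on $[0,\tau]$.

*Input.* Let $q(t)=u_0+\sum_{k=1}^{n-1}u_ke^{j2\pi kt/\tau}$, with $u$ uniform on

$$\mathcal U=\{u:\ u_0\in[1,2],\ \sup_t|q(t)-u_0|\le1/4\}\subset\mathbb R^{2n-1}.$$

Send $X=\frac13\sqrt P\,e^{j\Phi}sq$, with $\Phi$ uniform and independent of $u$. Since $|q|\le3$, the energy constraint holds. In the band-limited case the spectrum lies in an interval of length one, which a frequency shift moves to $[0,1]$.

To bound the volume of $\mathcal U$, draw $u_1,\dots,u_{n-1}$ i.i.d. from $\mathcal{CN}(0,1/n)$. By Šidák's inequality, with probability at least $e^{-Cn}$ the real and imaginary parts of $q-u_0$ are at most $1/16$ in modulus at $8n$ equispaced points. Bernstein's inequality then gives $|q-u_0|\le1/4$ everywhere. The Gaussian density is at most $(n/\pi)^{n-1}$, so

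$$\mathsf h(u)=\log\operatorname{vol}\mathcal U\ge-(n-1)\log n-Cn. \tag{14}$$

*Samples.* Let $Z_i$ be $3/\sqrt P$ times the average of $Y$ over the window of length $\delta=P^{-1/3}$ centered at $t_i=(i-\frac12)\tau/m$. These windows are disjoint, so the $|Z_i|^2$ are independent given $u$. The additive noise in $Z_i$ has variance $18\delta^2$.

The function $v=sq$ and its first two derivatives are bounded by $C$. The squared modulus of the signal part of $Z_i$ is

$$\delta^{-2}\iint v(t)\bar v(t')e^{j(\Theta(t)-\Theta(t'))}\,dt\,dt'. \tag{15}$$

This equals $|v(t_i)|^2\delta^{-2}\iint\cos(\Theta(t)-\Theta(t'))\,dt\,dt'+O(\delta)$. It is therefore within $C\delta$ of $|v(t_i)|^2$ in $L^2$, and $\operatorname{Var}(|Z_i|^2\mid u)\le C\delta^2$.

In the mean of (15), the exponential becomes $e^{-\sigma^2|t-t'|/2}$. This kernel is invariant under reflection about $t_i$, so the first-order Taylor terms of $v$ integrate to zero. Hence

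$$\mathsf E[|Z_i|^2\mid u]=\chi_\delta|v(t_i)|^2+O(\delta^2),$$

where $\chi_\delta\ge c$ is the average of the kernel over the window.

*Estimation.* Fit a real trigonometric polynomial $\hat y$ of degree $n-1$ to the values $|Z_i|^2/(\chi_\delta s(t_i)^2)$ by least squares. Let $\|\cdot\|_*$ denote the root mean square over one period. Since $m\ge2n-1$, it agrees on such polynomials with the root mean square over the $t_i$. Thus

$$\mathsf E\big\|\hat y-|q|^2\big\|_*^2\le C(\delta^4+\delta^2n/m)\le C\delta^2n/m.$$

For two admissible signals, $|q|^2-|\tilde q|^2=\operatorname{Re}[(q-\tilde q)\overline{(q+\tilde q)}]$. The difference $q-\tilde q$ has a real constant term and no negative frequencies, so $\|\operatorname{Re}(q-\tilde q)\|_*\ge\|q-\tilde q\|_*/\sqrt2$. The sum $q+\tilde q$ is within $1/2$ of a real constant that is at least $2$. Therefore

$$\big\||q|^2-|\tilde q|^2\big\|_*\ge(\sqrt2-\tfrac12)\,|u-\tilde u|.$$

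The point $\hat u\in\mathcal U$ whose intensity is closest to $\hat y$ thus satisfies $\mathsf E|\hat u-u|^2\le C\delta^2n/m$. With (14) and the Gaussian maximum-entropy bound,

$$I(u;Z)\ge\frac{2n-1}2\log\frac{mP^{2/3}}n-Cn. \tag{16}$$

Dividing by $T=n$ and letting $T\to\infty$ proves the band-limited claim.

*The common phase in OFDM.* Use independent pairs $(u^{(b)},\Phi_b)$ in the symbols, so that the bounds (16) add. Take one more sample per symbol by integrating $Y$ over $[b-P^{-1/2},b+P^{-1/2}]$. After scaling, it equals

$$e^{j\Theta(b)}\big(e^{j\Phi_{b-1}}q_{b-1}(0)+e^{j\Phi_b}q_b(0)\big)$$

plus an error of $L^4$ norm at most $CP^{-1/4}$.

Condition on all the $u^{(b)}$ and on the earlier phases. Since $|q|\ge3/4$, the squared modulus of this sample determines $\cos(\Phi_b+\text{known angle})$ with mean-square error at most $CP^{-1/2}$. This cosine has a fixed law of finite differential entropy. By the chain rule, every symbol after the first carries a further $\frac14\log P-C$ nats. $\blacksquare$

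## VI. Degrees of Freedom Analysis

**Theorem 5 (GDoF with the best linear sampler).** *Fix $\sigma>0$ and $\alpha\ge0$. For band-limited inputs and $L_0\ge2$,*

$$D_{\rm BL}(\alpha)=\min\Big\{1,\ \frac23+\alpha\Big\}.$$

*For OFDM inputs with $n$ subcarriers and $L_0\ge2n$,*

$$D_n(\alpha)=\frac14+(2n-1)\min\Big\{\frac12,\ \frac13+\frac\alpha2\Big\}.$$

*The values are the same whether or not adaptive samplers are allowed. As outer bounds, they hold for every $L_0\ge1$.*

*Proof.* Th. 4 gives achievability. For OFDM, the converse is Th. 3 with $T_0=T_1=1$ and $r_0=0$, followed by $\varepsilon\to0$.

For band-limited inputs, put $T_0=P^{\varepsilon/2}$ and $T_1=(1+2\varepsilon)T_0$. Round $T$ up to a multiple of $T_0$, which has no effect as $T\to\infty$. Fix a Schwartz function $h$ whose Fourier transform takes values in $[0,1]$, equals one on $[0,1]$, and vanishes outside $[-\varepsilon,1+\varepsilon]$. Then $X=X*h$.

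Extend block $b$ by $\varepsilon T_0$ on each side, and let $X_b$ be the $T_1$-periodic function that agrees with $X$ there. The function $X_b*h$ has $n\le(1+2\varepsilon)T_1+1\le P^\varepsilon$ consecutive harmonics. It therefore equals $p_b(e^{j2\pi t/T_1})$ times a carrier. The carrier is the same for all blocks and can be absorbed into the kernels. Each time belongs to at most two extended blocks, so Parseval's identity gives

$$\sum_b\mathsf E\|p_b\|_2^2\le2\,\mathsf E\|X\|^2/T_1\le2PM.$$

On block $b$ the error is $r_0=(X-X_b)*h$. Only the tail $h_{\rm tail}=h\,1_{\{|t|>\varepsilon T_0\}}$ contributes to it. Young's inequality, on the line and on the circle, gives $\|r_0\|\le3\|h_{\rm tail}\|_1\|X\|$. Since $h$ decays faster than every power, $\|h_{\rm tail}\|_1\le1/P$ for large $P$. Hence $\mathsf E\|r_0\|^2\le T$.

Th. 3 now applies. Dividing its bound by $T_0$ gives

$$\limsup_{P\to\infty}\frac{\mathcal C_{\rm BL}(P,\lfloor L_0P^\alpha\rfloor)}{\log P}\le2(1+2\varepsilon)^2\big(d(\alpha)+6\varepsilon\big).$$

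Letting $\varepsilon\to0$ completes the proof. $\blacksquare$

The table compares the case $n=1$ and the band-limited case with the results of Sec. III.

| Input and receiver | $\alpha\to0$ | Pre-log | Saturates at |
|---|---|---|---|
| Rectangular, integrate-and-dump, simplified model (Th. 1) | $1/2$ | $\min\{\frac{1+\alpha}2,\frac34\}$ | $\alpha=1/2$ |
| Rectangular, integrate-and-dump, inner bound (Th. 2) | $0$ | $\min\{2\alpha,\frac{1+\alpha}2,\frac34\}$ | $\alpha=1/2$ |
| Rectangular, best adaptive linear sampler | $7/12$ | $\min\{\frac7{12}+\frac\alpha2,\frac34\}$ | $\alpha=1/3$ |
| Band-limited, best adaptive linear sampler | $2/3$ | $\min\{\frac23+\alpha,1\}$ | $\alpha=1/3$ |

*Discussion.* Th. 5 answers the question of [1] in two parts. The ceiling $3/4$ comes from the rectangular pulse, in which the common phase is one of only two real dimensions. The need for a sampling rate that grows with the power remains for band-limited inputs, however the linear receiver is designed.

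Adaptivity does not change the pre-log. The converse covers carrier recovery, timing recovery and adaptive filtering whenever they are driven by the samples. It even covers a receiver that stores the waveform and measures it repeatedly. The reason is (3): the samples reveal only $O(L\log P)$ nats per unit time about the phase, and Lem. 2 limits what any kernel can gain from that much information.

Linearity is essential. The estimator in Th. 4 uses only $2n-1$ real linear combinations of the values $|Z_i|^2$. An analog circuit that forms these combinations from $P^{1/3}$ windows per unit time attains pre-log one, while digitizing two real numbers per unit time.

Ghozlan and Kramer [3] asked whether three samples per symbol could give pre-log $3/4$ with rectangular pulses. By Th. 5, such a receiver must be nonlinear before the sampler.

## VII. Conclusion

We have determined the GDoF of the continuous-time Wiener phase noise channel with fixed linewidth, optimized over all adaptive linear samplers. The result covers band-limited and OFDM inputs with at least two samples per complex dimension. For band-limited inputs, twice the Nyquist rate gives pre-log $2/3$, no finite rate gives more, and the full pre-log is reached exactly when $\alpha\ge1/3$.

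Two questions remain open. Below twice the Nyquist rate, our outer bound holds but is not shown to be tight. Our bounds also match only up to $o(\log P)$, and we do not know whether the inner bound of Th. 4 is within a constant of capacity.
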